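# A Square-Root Law for Smoothed Online Combinatorial Optimization with Imperfect Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In many smoothed online combinatorial optimization problems, $k$ items each occupy a discrete state, pay to switch it, and interact through $m$ shared resources. We determine, up to an additive logarithmic term, how much a learner with imperfect predictions must pay for making integral rather than fractional decisions. Suppose that items have bounded size and unit switching cost. Let $W\le k$ be the longest horizon over which the squared prediction errors sum to at most $mk$. We round any fractional online algorithm, in polynomial time, at an extra cost of $O(\sqrt{mk/W}+m\log 2k)$ per step. For every nondecreasing error profile, $\Omega(\sqrt{mk/W}+m)$ is necessary.

For the load balancing problem of Wang et al. (2022) with a fixed number of servers, the minimax dynamic regret is therefore $\Theta(T\sqrt{k/W})$ whenever $W$ is at most a small multiple of $k/\log^2 2k$. The earlier guarantee was at best $O(Tk/W)$ and required solving NP-hard subproblems. We show that no deterministic algorithm beats that order.

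## 1 Introduction

We study *smoothed online combinatorial optimization* with many items and few shared resources. At each step a learner assigns a discrete state to each of $k$ items. It then pays a cost that depends on the total load on $m$ resources, together with a switching cost for each item it moved. The loads of all items may change at every step.

Such problems arise when data streams are assigned to servers, when devices are switched to follow a demand, and when experimental units are divided into groups with balanced covariates. Allowing fractional assignments makes these problems convex. Two standard methods produce integral decisions:

- Rounding the items independently preserves the expected switching cost, but it disturbs the loads by about $\sqrt k$ per step and ignores predictions.
- Solving a combinatorial planning problem every $W$ steps, as Wang et al. (2022) do, uses predictions. However, consecutive plans may disagree on all items, which costs $k/W$ per step.

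This paper asks what integrality must cost for predictions of a given quality. For fixed $m$ the answer is $\sqrt{k/W}$, up to an additive logarithm. At $W=\sqrt k$, for example, both standard methods give $\sqrt k$ and the optimum is $k^{1/4}$.

### Main Contribution

Our algorithm draws one random reference solution and corrects it in every window. We show that the loads of an entire window can be corrected by changing few items. The correction also remains random enough for prediction errors to cancel. The results are as follows, stated for bounded items and unit switching costs.

- In a window of length $S$, each decision differs from the reference on $O(\sqrt{mkS})$ items in expectation. The random load error is governed by the unpredicted part of the loads, apart from a term for $O(m)$ items (Theorem 3.4).
- Choosing windows by their total *squared* uncertainty turns any fractional online algorithm into an integral one. With $I$ windows, the extra cost is $O(\sqrt{mkIT}+mT\log 2k)$ (Theorem 3.5).
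- For load balancing, the same bound holds for dynamic regret, up to the cost of one initial reassignment (Corollaries 3.6 and 3.7).
- The square-root term is necessary for every stationary nondecreasing error profile, and attaining it requires randomization (Theorem 3.8).

The algorithm uses only linear algebra and semidefinite programming.

### 1.1 Related Work

**Smoothed online optimization with predictions.** Chen et al. (2016) and Li and Li (2020) analyze noisy predictions for convex problems. Lin, Goel and Wierman (2020) allow non-convex losses under growth conditions and exact predictions. The closest work is Wang et al. (2022). For arbitrary decision sets they prove regret at most $2BI$, where $B$ is the diameter of the decision set and $I$ is the number of their windows. In our setting $B$ is of order $k$. Their lower bound uses two decisions and no switching cost, so it does not address this dependence.

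**Rounding separable problems.** Following a fractional algorithm through optimal couplings is standard for metrical task systems (Blum and Burch 2000). Shapley–Folkman arguments bound the integrality gap of separable problems (Aubin and Ekeland 1976; Dubois-Taine and d'Aspremont 2024). They can be applied within a window, but they do not keep the solutions of different windows close.

**Load balancing with migration.** Bounded recourse is known for scheduling (Sanders, Sivadasan and Skutella 2009; Krishnaswamy, Li and Suriyanarayana 2022) and for vector balancing (Gupta et al. 2022). In those models each update concerns one job or vector. Here all $k$ sizes may change at once.

**Discrepancy methods.** We borrow several tools. Lemma 4.1 uses the pivot direction of the Gram–Schmidt walk (Bansal et al. 2018; Harshaw et al. 2024), with exact balance as in the cube method (Deville and Tillé 2004). Lemma 4.2 uses repeated halving in the spirit of Lovász, Spencer and Vesztergombi (1986). Lemma 4.3 is a form of sub-isotropic rounding (Bansal and Garg 2017; Bansal 2019). Our recursion on half-intervals resembles the necklace algorithm of Alon and Graur (2020). The new ingredient is a coupling that keeps a balanced rounding close to a *previously drawn* independent rounding while retaining its variance bound.

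## 2 Problem Statement

Item $i\in[k]$ has a finite state set $\mathcal X_i$ with a metric $d_i$. A decision is $x\in\prod_i\mathcal X_i$, and the switching cost is $d(x,y)=\sum_i d_i(x_i,y_i)$. Under parameter $\theta$, item $i$ in state $u$ has a private cost $c_i(u,\theta)$ and a load $a_i(u,\theta)\in\mathbb R^m$. The cost function is
$$f(x,\theta)=\sum_i c_i(x_i,\theta)+g\Big(\sum_i a_i(x_i,\theta),\theta\Big).$$

The learner starts from a given $x_0$. At time $t$ it receives predictions, chooses $x_t$, and then observes $\theta_t$. Parameters and predictions are arbitrary but *oblivious*: they do not depend on the learner's coins. We write
$$\mathrm{cost}_T(\mathrm{ALG})=\sum_{t=1}^T \big(f(x_t,\theta_t)+d(x_t,x_{t-1})\big),\qquad \mathrm{Reg}_T=\mathrm{cost}_T(\mathrm{ALG})-\mathrm{cost}_T(\mathrm{OPT}),$$
where OPT is the cheapest decision sequence in hindsight.

A *fractional decision* $p$ gives each item a distribution $p_i$ on $\mathcal X_i$. Its load is $\bar a(p,\theta)=\sum_i\mathbb E_{u\sim p_i}a_i(u,\theta)$. It pays the expected private costs, the term $g(\bar a(p,\theta),\theta)$, and the earthmover distance travelled by each $p_i$. When $g$ is convex in the load, this is a smoothed online convex problem.

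**Definition 2.1.** The *overhead* of ALG over a deterministic fractional online algorithm FRAC is $\mathbb E\,\mathrm{cost}_T(\mathrm{ALG})-\mathrm{cost}_T(\mathrm{FRAC})$.

The fractional optimum costs no more than OPT. Hence the expected regret of ALG is at most the fractional regret of FRAC plus the overhead.

Norms without a subscript are Euclidean, and $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. We write $\nu[\phi]$ for the integral of $\phi$ against $\nu$, and $\mathbf e_j$ for a standard basis vector.

### 2.1 Example: Load Balancing for Data Streams

In the Apache Kafka model of Wang et al. (2022), the items are topics and $\mathcal X_i=[m]$ is the set of servers. Traffic is $\theta\in[0,1]^k$, and $a_i(j,\theta)=\theta_i\mathbf e_j$. There are no private costs, and $g=\|\cdot\|_\infty$ is the makespan. Spreading every topic uniformly gives makespan $\|\theta\|_1/m$, which no assignment can beat. The whole difficulty of this example is therefore integrality.

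**Paper structure.** Section 3 gives the online algorithm and the upper and lower bounds. Section 4 describes the rounding procedure for one window. The appendices contain the remaining proofs.

## 3 Rounding Using Predictions

Our assumptions bound the effect of a single item.

**Assumption 3.1.** Each $g(\cdot,\theta)$ is $1$-Lipschitz, and $\|a_i(u,\theta)-a_i(v,\theta)\|\le D$ for all $i,u,v,\theta$.

**Assumption 3.2.** Each metric $d_i$ is bounded by $\beta$.

### 3.1 Predicted Loads and Their Uncertainty

Let FRAC play $p_1,p_2,\dots$, starting from the point mass $p_0$ at $x_0$. Its *independent rounding* moves each item according to an optimal coupling of $p_{s-1,i}$ and $p_{s,i}$. Collect the coins of item $i$ in a seed $\xi_i$, and write $X_{s,i}(\xi_i)$ for its state. Then $X_{s,i}$ has law $p_{s,i}$, and its expected switching cost equals that of FRAC for item $i$.

**Assumption 3.3.** At time $t$, for each $s\ge t$, the learner has predicted loads $\hat a^{(t)}_{s,i}(\xi_i)$ and an uncertainty $\epsilon_s^{(t)}$ such that
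$$\sum_i\operatorname{Var}_{\xi_i}\!\Big(a_i(X_{s,i}(\xi_i),\theta_s)-\hat a^{(t)}_{s,i}(\xi_i)\Big)\le\big(\epsilon^{(t)}_s\big)^2 .$$

Predicted loads can be obtained by simulating FRAC and its rounding on the predicted parameters. If FRAC may later revise its plan, the uncertainty must cover that revision too.

In the example, with uniform FRAC, each topic stays on one random server. Assumption 3.3 then follows from $\|\theta_s-\theta_s^{(t)}\|\le\epsilon_s^{(t)}$, which is the assumption of Wang et al. in the Euclidean norm. The errors may be biased and correlated in any way.

### 3.2 Rounding in a Fixed Time Horizon

Let $M$ be the least power of two with $M\ge k$. Before the first step, draw independent seeds $\xi_i^1,\dots,\xi_i^M$ for each item. Also draw an independent uniform *home index* $\eta_i\in[M]$. These draws are kept forever.

At time $s$, each item follows one of its $M$ simulated copies:
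$$x_{s,i}=X_{s,i}\big(\xi_i^{\omega_{s,i}}\big).\tag{1}$$
Taking $\omega_{s,i}=\eta_i$ throughout would give independent rounding. We use predictions to choose a few exceptions.

**Theorem 3.4.** Fix a window $J=\{t,\dots,t+S-1\}$. From the predictions at time $t$, Algorithm 2 computes indices $\omega_{s,i}$ with the following properties for every $s\in J$.

(a) Given the seeds, each $\omega_{s,i}$ is uniform on $[M]$.

(b) $\mathbb E\big\|\sum_i a_i(x_{s,i},\theta_s)-\bar a(p_s,\theta_s)\big\|^2\le 6\big(\epsilon_s^{(t)}\big)^2+3mD^2$.

(c) $\mathbb E\,\#\{i:\omega_{s,i}\ne\eta_i\}\le 53\sqrt{mkS}$.

(d) The total number of index changes inside $J$ is at most $2mS\lceil\log_2S\rceil$.

Part (c) is what allows us to join windows cheaply. Consecutive windows may have unrelated loads, yet both solutions are close to the same home indices.

### 3.3 Long Time Horizon and Dynamic Window

Longer windows spread the cost in part (c) over more steps, but they use worse predictions. To balance these effects, we take the largest $S\le\min\{k,T-t+1\}$ such that
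$$\sum_{s=t}^{t+S-1}\big(\epsilon^{(t)}_s\big)^2\le\beta^2mk.\tag{2}$$
We assume that $S=1$ always qualifies.

> **Algorithm 1: Dynamic Rounding**
> 1. Draw the seeds and home indices, and set $t=1$.
> 2. Obtain predictions and choose $S$ by (2).
> 3. Run Algorithm 2 on the window $\{t,\dots,t+S-1\}$.
> 4. During the window, run FRAC, update all copies, and play (1).
> 5. Increase $t$ by $S$. If $t\le T$, return to step 2.

**Theorem 3.5.** Under Assumptions 3.1–3.3, suppose that Algorithm 1 uses windows of lengths $S_1,\dots,S_I$. Its overhead is at most
$$109\,\beta\sum_{j=1}^I\sqrt{mkS_j}+2\big(\beta m\lceil\log_2k\rceil+D\sqrt m\big)T .$$
The first term is at most $109\,\beta\sqrt{mkIT}$. Apart from simulating the copies, the algorithm uses an expected polynomial number of arithmetic operations and semidefinite programs of polynomial size.

*Proof.* By Theorem 3.4(a), $x_{s,i}$ has law $p_{s,i}$, so private costs add no overhead.

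By part (b), the term $g$ adds at most $3\epsilon_s^{(t)}+2D\sqrt m$ at time $s$. By (2) and Cauchy–Schwarz, the uncertainties in a window of length $S$ sum to at most $\beta\sqrt{mkS}$.

The switching cost of item $i$ at time $s$ is at most the movement of copy $\omega_{s,i}$ at that step, plus $\beta$ if the index changed. By part (a), the expected movement of that copy equals the switching cost of FRAC for the item.

Part (d) counts index changes inside windows. An index can change between two windows only if it differs from $\eta_i$ on at least one side. Applying part (c) at both ends charges each window at most $106\sqrt{mkS}$ expected changes.

Adding these terms proves the bound. Cauchy–Schwarz gives $\sum_j\sqrt{S_j}\le\sqrt{IT}$. The running time is verified in Appendix A. ∎

**Corollary 3.6.** For load balancing with $\|\theta_s-\theta_s^{(t)}\|\le\epsilon_s^{(t)}$,
$$\mathbb E\,\mathrm{Reg}_T\le\mathbb E\,\mathrm{cost}_T(\mathrm{ALG})-\sum_{t=1}^T\frac{\|\theta_t\|_1}{m}=O\Big(\beta k+\beta\sqrt{mkIT}+(\beta m\log 2k+\sqrt m)\,T\Big).$$

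For this problem, the theorem of Wang et al. has diameter $\beta k$ and Lipschitz constant $\sqrt k$. Their windows satisfy $\sum_s\epsilon_s^{(t)}\le\beta\sqrt k/2$, which is stricter than (2). They pay order $\beta k$ per window, whereas our leading term is $\beta\sqrt{mkS}$. The next corollary treats their polynomial error model, scaled so that the error per topic is $h^a/t^b$ at horizon $h$.

**Corollary 3.7.** Fix $m$, $\beta=1$, $a\ge0$ and $0\le b\le a+\frac12$. If $\epsilon^{(t)}_{t+h-1}=\sqrt k\,h^a/t^b$, then for load balancing
$$\mathbb E\,\mathrm{Reg}_T=O\big(k+\sqrt k\;T^{1-b/(2a+1)}+T\log 2k\big).$$

The earlier bound is $O(k\,T^{1-b/(a+1)})$. It remains preferable once predictions are so accurate that its regret per step falls below $\log k$.

### 3.4 Lower Bound on the Overhead and the Regret

Consider a stationary profile $\epsilon^{(t)}_{t+h-1}=\epsilon_h$, with $\epsilon_1\le\epsilon_2\le\cdots$ and $\epsilon_1^2\le mk$. Let $W$ be the largest integer at most $k$ with $\sum_{h\le W}\epsilon_h^2\le mk$. This is the window of Algorithm 1 when $\beta=1$.

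**Theorem 3.8.** There are absolute constants $c,C>0$ such that the following hold for every such profile, all $k\ge m$ and $T\ge2k$, and unit switching costs. Each bound is attained on some input that respects the profile.

(a) There is a problem with convex $g$ and $D=\sqrt m$ on which a fixed FRAC pays $k/2$ in total, while every randomized online algorithm pays at least $c\big(\sqrt{mk/W}+m\big)T$ in expectation.

(b) For load balancing with $m\ge2$, every randomized online algorithm has expected regret at least $\big(c\,m^{-2}\sqrt{k/W}-Cm\log 2k\big)T$.

(c) For the same problem, every deterministic online algorithm has regret at least $\big(c\,k/(mW)-Cm\log 2k\big)T$.

Here $I\le2T/W$. Thus, for $\beta=1$ and $D=\sqrt m$, the optimal overhead per step lies between constant multiples of $\sqrt{mk/W}+m$ and $\sqrt{mk/W}+m\log2k$.

For load balancing with fixed $m\ge 2$, there is a constant $c_m>0$ such that
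$$\inf_{\mathrm{ALG}}\ \sup_{\text{inputs}}\ \mathbb E\,\mathrm{Reg}_T=\Theta\big(T\sqrt{k/W}\big)\qquad\text{whenever } W\le c_m\,k/\log^2 2k .$$

## 4 Iterative Algorithm for Rounding One Window

Matching the predicted loads of a window imposes $mS$ linear equations. We first satisfy them while staying close to the home indices. We then remove the remaining fractional choices.

### Balancing Near a Given Random Point

The central step concerns binary choices.

**Lemma 4.1.** Fix $v_1,\dots,v_N\in\mathbb R^n$. Given a uniform $\sigma\in\{-1,1\}^N$, a randomized polynomial-time procedure returns $z\in[-1,1]^N$ such that:

(i) $\sum_jz_jv_j=0$;

(ii) $\mathbb Ez=0$, and $\mathbb E\langle w,z\rangle^2\le2\|w\|^2$ for every fixed $w$;

(iii) $\mathbb E\|z-\sigma\|_1\le31\sqrt{Nn}$.

*Proof.* Start with $z=0$ and the active set $A=[N]$. While $|A|\ge10n$, repeat the following steps.

1. Let $\Pi$ be the orthogonal projector onto $H_A=\{y:\operatorname{supp}y\subseteq A,\ \sum_ly_lv_l=0\}$. Its trace is at least $|A|-n$. Choose a *pivot* $j\in A$ with $\Pi_{jj}\ge1-n/|A|$, and put $u=\Pi\mathbf e_j/\Pi_{jj}$.
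2. With probability $|z_j|$ set $\tau=\operatorname{sgn}z_j$. Otherwise set $\tau=\sigma_j$.
3. Put $\delta=\tau-z_j$ and replace $z$ by $z+\delta u$.
4. Remove $j$ from $A$, and *discard* from $A$ every other $l$ with $|z_l|>1/2$.

We have $u_j=1$ and $\|u\|^2=1/\Pi_{jj}$, so
$$\|u-\mathbf e_j\|^2\le\frac{n}{|A|-n}\le\frac{10n}{9|A|}\le\frac19.\tag{3}$$
Active coordinates have absolute value at most $1/2$, so $|\delta|\le3/2$. The pivot moves to $\tau$, and every other active coordinate moves by at most $1/2$. Thus $z$ stays in the cube, and (i) holds throughout.

The sign $\sigma_j$ is first read when $j$ becomes the pivot. Given the past, $\delta$ therefore has mean zero and variance at most one.

Every later direction $u'$ lies in $H_A$ and has $u'_j=0$. Hence $\langle u,u'\rangle=u'_j/\Pi_{jj}=0$. On every run, the directions are therefore orthogonal, with squared norms at most $10/9$. Orthogonality of martingale increments and Bessel's inequality give
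$$\mathbb E\langle w,z\rangle^2\le\mathbb E\sum_{\text{steps}}\langle w,u\rangle^2\le\tfrac{10}9\|w\|^2,$$
which proves (ii).

For (iii), let $y=\sum_{\text{steps}}\delta(u-\mathbf e_j)$. There are three kinds of coordinates.

- For a pivot $j$, the number $y_j$ is its value just before pivoting. The conditional expectation of its final error $|z_j-\sigma_j|$ is $|y_j|$.
- A discarded coordinate has $|y_l|>1/2$, so its error is at most $2\le4|y_l|$.
- At most $\min\{N,10n\}\le\sqrt{10Nn}$ coordinates remain active at the end, each with error at most $2$.

It follows that $\mathbb E\|z-\sigma\|_1\le4\,\mathbb E\|y\|_1+7\sqrt{Nn}$.

Let $y^{(r)}$ be the part of $y$ from steps that begin with $N2^{-r-1}<|A|\le N2^{-r}$. There are at most $N2^{-r}$ such steps, so (3) gives $\mathbb E\|y^{(r)}\|^2\le3n$. The support of $y^{(r)}$ has size at most $N2^{-r}$. Therefore
$$\mathbb E\|y\|_1\le\sum_{r\ge0}\sqrt{3nN2^{-r}}\le6\sqrt{Nn},$$
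and (iii) follows. ∎

Repeated halving extends this to $M$ choices per item, with no dependence on $M$. Let $\pi$ be the uniform distribution on $[M]$.

**Lemma 4.2.** Fix $\phi_i:[M]\to\mathbb R^n$ for $i\in[k]$. Given independent uniform $\eta_i\in[M]$, a randomized polynomial-time procedure returns distributions $\nu_i$ on $[M]$ such that:

(i) $\sum_i\nu_i[\phi_i]=\sum_i\pi[\phi_i]$, and $\mathbb E\nu_i=\pi$;

(ii) $\mathbb E\|\sum_i(\nu_i-\pi)[\psi_i]\|^2\le4\sum_i\operatorname{Var}_\pi\psi_i$ for all fixed $\psi_i:[M]\to\mathbb R^m$;

(iii) $\mathbb E\sum_i(1-\nu_i(\eta_i))\le53\sqrt{kn}$.

### Decomposing the Window

Call an item *mixed* if its distribution is not a point mass.

**Lemma 4.3.** Fix distributions $\nu_i$ and functions $\phi_i:[M]\to\mathbb R^n$. There is a martingale from $\nu$ to a random $\nu'$ that preserves $\sum_i\nu_i[\phi_i]$, never enlarges a support, and ends with fewer than $2n$ mixed items. For all fixed $\psi_i:[M]\to\mathbb R^m$,
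$$\mathbb E\Big\|\sum_i(\nu_i'-\nu_i)[\psi_i]\Big\|^2\le2\sum_i\mathbb E\big\|(\nu'_i-\nu_i)[\psi_i]\big\|^2 .$$
The martingale takes at most $2kM$ steps in expectation, and each step solves one semidefinite program.

For an interval $K\subseteq J$, let $\phi_i^K(\omega)\in\mathbb R^{m|K|}$ list the predicted loads $\hat a^{(t)}_{s,i}(\xi_i^\omega)$ for $s\in K$.

> **Algorithm 2: Rounding one window**
>
> Obtain $\nu$ from Lemma 4.2, using $\phi^J$ and the home indices. Then call Round$(J,\nu)$.
>
> Round$(K,\nu)$:
> 1. Update $\nu$ by Lemma 4.3, using $\phi^K$ and fresh coins.
> 2. If $K=\{s\}$, sample $\omega_{s,i}\sim\nu_i$ independently for all $i$.
> 3. Otherwise split $K$ into two intervals whose lengths differ by at most one. Call Round on each, with its own copy of $\nu$.

The distance $1-\nu_i(\eta_i)$ is affine in $\nu_i$. The martingale steps therefore preserve its expectation, which is how Lemma 4.2(iii) becomes Theorem 3.4(c).

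## 5 Conclusion

For items coupled through shared resources, predictions reduce the cost of integrality by a square-root law. The useful horizon is determined by the sum of squared errors. A polynomial-time rounding scheme attains this law for any fractional algorithm. For load balancing on a fixed number of servers, it gives the minimax dynamic regret for windows up to order $k/\log^2k$.

Our bounds leave two gaps. The additive overhead is $m\log 2k$ in the upper bound and $m$ in the lower bound. For the makespan objective specifically, we have not determined the optimal dependence on $m$.

## Appendix A: Proofs of Lemma 4.2, Lemma 4.3 and Theorem 3.4

### Proof of Lemma 4.2

Write $M=2^R$. Give each item a complete binary tree with leaves $[M]$. Each internal node carries a sign $\sigma$ that points to one of its children. On the path to $\eta_i$, let the signs point toward $\eta_i$, and draw all other signs independently. Since the $\eta_i$ are independent and uniform, all signs together are independent fair coins.

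We attach a distribution $P$ to each node, beginning with point masses at the leaves. For $\ell=R-1,\dots,0$, process the $k2^\ell$ nodes of depth $\ell$ together. A node whose children carry $P_+$ and $P_-$ receives the vector $(P_+-P_-)[\phi_i]$. Apply Lemma 4.1 to these vectors and to the signs at depth $\ell$. At each node, set
$$P=\tfrac{1+z}{2}P_++\tfrac{1-z}{2}P_- .$$
The signs at depth $\ell$ are independent of the deeper rounds, so Lemma 4.1 applies conditionally on those rounds.

Let $\nu_i^\ell$ be the average of the distributions at depth $\ell$ in tree $i$. Then $\nu_i^R=\pi$, and we output $\nu_i=\nu_i^0$. We have
$$\nu_i^\ell-\nu_i^{\ell+1}=2^{-\ell-1}\sum_{\text{depth }\ell\text{ in tree }i}z\,(P_+-P_-).$$
These increments have conditional mean zero and preserve $\sum_i\nu_i^\ell[\phi_i]$. This proves (i).

For (ii), center each $\psi_i$ so that $\pi[\psi_i]=0$. Apply Lemma 4.1(ii) to each of the $m$ coordinates. The increment of $\sum_i\nu_i^\ell[\psi_i]$ in round $\ell$ has conditional second moment at most
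$$2\cdot4^{-\ell-1}\sum_{\text{depth }\ell}\big\|(P_+-P_-)[\psi_i]\big\|^2\le4^{-\ell}\sum_{\text{depth }\ell+1}P\big[\|\psi_i\|^2\big]=2^{1-\ell}\sum_i\nu_i^{\ell+1}\big[\|\psi_i\|^2\big],$$
where the first two sums run over all trees. The expectation of the last expression is $2^{1-\ell}\sum_i\operatorname{Var}_\pi\psi_i$. Summing over $\ell$ gives (ii).

For (iii), the mass $\nu_i(\eta_i)$ is the product of $1-|z-\sigma|/2$ over the internal nodes on the path to $\eta_i$. Hence
$$1-\nu_i(\eta_i)\le\tfrac12\sum_{\text{path}}|z-\sigma|.$$
The node at depth $\ell$ on this path is determined by the signs at smaller depths. It is therefore uniform and independent of round $\ell$ and all deeper rounds. Lemma 4.1(iii) now gives
$$\mathbb E\sum_i(1-\nu_i(\eta_i))\le\frac12\sum_{\ell\ge0}2^{-\ell}\cdot31\sqrt{k2^\ell n}\le53\sqrt{kn}.\qquad∎$$

### Proof of Lemma 4.3

Suppose that $N\ge2n$ items are mixed. For each of them choose distinct support points $\omega,\omega'$ with $\nu_i(\omega)\le\nu_i(\omega')$. Let $\gamma_i$ be the signed measure with mass $\nu_i(\omega)$ at $\omega$ and mass $-\nu_i(\omega)$ at $\omega'$. For $|z_i|\le1$, the measure $\nu_i+z_i\gamma_i$ is a distribution. For $z_i=-1$ it has smaller support than $\nu_i$.

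The space $H=\{z\in\mathbb R^N:\sum_iz_i\gamma_i[\phi_i]=0\}$ has dimension at least $N/2$. We claim that some matrix $U$ satisfies
$$U\succeq0,\qquad\operatorname{tr}U=1,\qquad\operatorname{range}U\subseteq H,\qquad U\preceq2\operatorname{diag}U.\tag{4}$$

Suppose not. As $U$ ranges over the matrices satisfying the first three conditions, $2\operatorname{diag}U-U$ ranges over a compact convex set disjoint from the positive semidefinite cone. Separation gives $Y\succeq0$ with $z^\top(Y-2\operatorname{diag}Y)z>0$ for every nonzero $z\in H$. Thus $Y-2\operatorname{diag}Y$ has at least $N/2$ positive eigenvalues.

Delete the zero rows and columns of $Y$, and rescale it to have unit diagonal. By Sylvester's law of inertia, the resulting positive semidefinite matrix has at least $N/2$ eigenvalues greater than $2$. Its trace is at most $N$, a contradiction.

Solve (4), and write $U=\sum_j\lambda_jz^j(z^j)^\top$ with $\lambda_j>0$, $z^j\in H$ and $\|z^j\|_\infty=1$. Choose $j$ with probability proportional to $\lambda_j$, and let $z=\pm z^j$ with a fair sign. Replace each mixed $\nu_i$ by $\nu_i+z_i\gamma_i$.

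This step has mean zero and preserves $\sum_i\nu_i[\phi_i]$. The covariance of $z$ is proportional to $U$, so (4) gives the required variance inequality for one step. Both sides of that inequality add over martingale increments.

Each step shrinks some support with probability at least $1/2$. The supports contain at most $kM$ points in total, which bounds the expected number of steps by $2kM$. ∎

### Proof of Theorem 3.4

Fix $s\in J$. Let $\nu^\circ$ be the output of Lemma 4.2, applied with $n=mS$. Follow the recursive calls whose intervals contain $s$, and let $\nu^*$ be the distributions just before the final sampling.

Given the seeds, the home indices and $\nu^\circ$, these calls form a martingale. The conditional law of $\omega_{s,i}$ is therefore $\nu_i^\circ$. Parts (a) and (c) now follow from Lemma 4.2(i) and (iii).

For (d), each pair of consecutive times is separated by exactly one split, of some interval $K$. An item that is not mixed at that split has the same index at both times. The split thus accounts for fewer than $2m|K|$ changes. The intervals at one depth are disjoint, and splits occur at no more than $\lceil\log_2S\rceil$ depths. This proves (d).

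For (b), define the true loads and prediction errors of the copies by
$$b_i(\omega)=a_i\big(X_{s,i}(\xi_i^\omega),\theta_s\big),\qquad\psi_i(\omega)=b_i(\omega)-\hat a^{(t)}_{s,i}(\xi_i^\omega).$$
Put $V=\sum_i\operatorname{Var}_\pi\psi_i$. Each term is an empirical variance of independent samples, so Assumption 3.3 gives $\mathbb EV\le(\epsilon_s^{(t)})^2$.

Every update from $\pi$ to $\nu^*$ preserves the total predicted load at time $s$. The load error in (b) is therefore
$$\underbrace{\sum_i\pi[b_i]-\bar a(p_s,\theta_s)}_{Z_1}+\underbrace{\sum_i(\nu_i^\circ-\pi)[\psi_i]}_{Z_2}+\underbrace{\sum_i(\nu_i^*-\nu_i^\circ)[\psi_i]}_{Z_3}+\underbrace{\sum_i\big(b_i(\omega_{s,i})-\nu_i^*[b_i]\big)}_{Z_4}.$$
Each term has mean zero given the preceding stages, so their second moments add.

Independence of the seeds gives $\mathbb E\|Z_1\|^2\le kD^2/M\le D^2$. Lemma 4.2(ii) gives $\mathbb E\|Z_2\|^2\le4\,\mathbb EV$.

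Summing Lemma 4.3 over the recursive calls gives
$$\mathbb E\|Z_3\|^2\le2\sum_i\mathbb E\big\|(\nu_i^*-\nu_i^\circ)[\psi_i]\big\|^2\le2\sum_i\mathbb E\big\|(\nu_i^*-\pi)[\psi_i]\big\|^2\le2\,\mathbb EV.$$
The first two inequalities use orthogonality of martingale increments. The last uses Jensen's inequality and $\mathbb E[\nu_i^*\mid\text{seeds}]=\pi$.

Fewer than $2m$ items are mixed in $\nu^*$, and they are sampled independently. Hence $\mathbb E\|Z_4\|^2\le2mD^2$. Adding the four bounds proves (b).

Finally, $M<2k$. Algorithm 2 calls Lemma 4.1 exactly $\log_2M$ times, each time with at most $kM$ vectors. It calls Lemma 4.3 fewer than $2S$ times. This gives the running time in Theorem 3.5. ∎

## Appendix B: Proofs of Corollary 3.6 and Corollary 3.7

Let FRAC spread every topic uniformly from time $1$ onward. It pays at most $\beta k+\sum_t\|\theta_t\|_1/m$, while OPT pays at least $\sum_t\|\theta_t\|_1/m$.

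The seed $\xi_i$ is a uniform server. With $\hat a^{(t)}_{s,i}=\theta^{(t)}_{s,i}\mathbf e_{\xi_i}$, the sum in Assumption 3.3 equals $(1-1/m)\|\theta_s-\theta_s^{(t)}\|^2$. Theorem 3.5 with $D=\sqrt2$ proves Corollary 3.6.

For Corollary 3.7, rule (2) becomes $\sum_{h\le S}h^{2a}\le mt^{2b}$. Extend the last window to the length it would have without the endpoint $T$, which only increases the bound. A window starting at $t$ then has length
$$S=\Theta\big(\min\{k,\ t^{2b/(2a+1)}\}\big)=O(t).$$
Each time $s$ in this window satisfies $s=\Theta(t)$. Charging $\sqrt{k/S}$ to each such time gives
$$\sum_j\sqrt{kS_j}=O\Big(\sum_{s\le O(T)}\big(1+\sqrt k\,s^{-b/(2a+1)}\big)\Big)=O\big(T+\sqrt k\,T^{1-b/(2a+1)}\big).$$
Substituting this into Theorem 3.5 completes the proof. ∎

## Appendix C: Proof of Theorem 3.8

**The problems.** For (a), take states $x_i\in\{-1,1\}$, parameters $\theta\in[0,1]^k$, and no private costs. Assign each item a resource $r(i)$. Set
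$$a_i(x_i,\theta)=\tfrac{\sqrt m}{2}\,\theta_ix_i\,\mathbf e_{r(i)},\qquad g(z)=\|z\|_1/\sqrt m .$$
Assumption 3.1 holds with $D=\sqrt m$. FRAC makes every item uniform at time $1$, pays $k/2$, and pays nothing afterward. In this problem put
$$F(x,\theta)=f(x,\theta)=\frac12\sum_{r=1}^m\Big|\sum_{i:\,r(i)=r}\theta_ix_i\Big|.$$

For (b) and (c), let $F$ be the makespan minus $\|\theta\|_1/m$. In every case $F\ge0$, and moving item $i$ changes $F$ by at most $\theta_i$.

**Long windows.** Put $S=W+1$. If $mS>k$, then $k/W<2m$. The bounds in (b) and (c) are then negative for suitable constants. For (a), give one item on each resource the constant parameter $1$, and give all other items the parameter $0$. Every decision costs $m/2$ per step, which suffices.

From now on assume $mS\le k$. Since $S\le k$, the maximality of $W$ and monotonicity of the profile give
$$\epsilon_h^2>mk/S\qquad\text{for all }h\ge S.\tag{5}$$

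**The inputs.** Choose disjoint groups $V_0,\dots,V_{S-1}$, each containing $G=m\lfloor k/(mS)\rfloor$ items. Then $k/(4W)\le G\le k/S$. In (a), each group has $G/m$ items on each resource.

At time $s$, the parameters in group $V_{s\bmod S}$ lie in $\{0,1\}$, and all others are zero. Predictions at horizons $h\le W$ are exact. At longer horizons they equal $1/2$ on that group and zero elsewhere.

The squared parameter error is at most $G/4$. In (a), the sum in Assumption 3.3 is at most $mG/16$. By (5), these predictions respect the profile. Moreover, the learner chooses $x_{s-S}$ before any prediction reveals $\theta_s$.

**Charging moves.** For $S<s\le T$, let $N_s$ count the moves of items in $V_{s\bmod S}$ at times $s-S+1,\dots,s$. Then $F(x_s,\theta_s)+N_s\ge F(x_{s-S},\theta_s)$. Each move is counted in at most one $N_s$, so
$$\sum_{s=1}^T\big(F(x_s,\theta_s)+d(x_s,x_{s-1})\big)\ge\sum_{s=S+1}^TF(x_{s-S},\theta_s).\tag{6}$$
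The right side has at least $T/2$ terms.

**Randomized algorithms.** Let the parameters in the current group be independent fair bits. Then $\theta_s$ is independent of $x_{s-S}$. For any fixed weights $w$ on the group, symmetry and Khintchine's inequality give
$$\mathbb E\Big|\sum_iw_i\theta_{s,i}\Big|\ge\mathbb E\Big|\sum_iw_i\big(\theta_{s,i}-\tfrac12\big)\Big|\ge\frac{\|w\|}{\sqrt{12}}.$$
In (a), each term on the right of (6) therefore has expectation at least $\sqrt{mG/48}$. Since $G\ge m$ and $G\ge k/(4W)$, averaging over inputs proves (a).

In (b), the deviations of the server loads from their average sum to zero. Hence $F$ is at least $1/m$ times the absolute deviation of server $1$. That deviation is $\sum_iw_i\theta_{s,i}$ with $w_i\in\{1-1/m,-1/m\}$. Each term on the right of (6) thus has expectation at least $m^{-2}\sqrt{G/12}$.

**Deterministic algorithms.** Set $\theta_s=0$ for $s\le S$. For $s>S$, choose a server that holds at least $G/m$ topics of the current group under $x_{s-S}$. Give exactly those topics traffic one. The algorithm is deterministic, so this sequence can be computed in advance and is oblivious. Each term on the right of (6) is at least $(G/m)(1-1/m)\ge G/(2m)$.

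**The benchmark.** Apply Corollary 3.6 to any of these load balancing inputs, now with exact predictions at all horizons. The windows have length $k$, except possibly the last, so $I\le2T/k$. Some outcome of the algorithm costs no more than its expectation. Therefore
$$\mathrm{cost}_T(\mathrm{OPT})\le\sum_{s=1}^T\frac{\|\theta_s\|_1}{m}+CmT\log2k .$$
Combining this with (6) proves (c) and, after averaging over inputs, (b). ∎
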